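# Sharp Asymptotic Data Requirements for Localized Control from Quantized Open-loop Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven localized model predictive control aims to use an amount of data that is independent of the size of the network. We show that no open-loop experiment with a fixed finite set of input levels can guarantee this, and we determine how close one can get. We consider noise-free linear networks of $N$ subsystems of bounded size that are controllable and localizable over every horizon. Couplings are permitted along any given connected graph of bounded degree, and the initial state is arbitrary. For a fixed locality radius, planning horizon and failure probability, the shortest randomized binary open-loop experiment that yields a localized system response for every such network has length $(2+o(1))\log N/\log\log N$. The lower bound applies to all synthesis methods, including centralized ones. The upper bound is attained with local Hankel matrices. We also find the sharp constant for every finite input alphabet. With equally spaced levels, a size-independent length is possible if and only if the inputs have $\Omega(\log N)$ bits of resolution.

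## 1 Introduction

A controller for a large network scales well only if the experiment that produces its data does too. The data-driven Distributed and Localized Model Predictive Control (D³LMPC) scheme of Amo Alonso, Yang and Matni (2021) was designed with this in mind. Each subsystem builds its part of the closed-loop response from a Hankel matrix of nearby trajectories, treating the states on the boundary of its neighborhood as extra inputs. This suggests that the length of the experiment can depend on the neighborhood alone. The boundary states, however, are chosen by the rest of the network, and they can cancel the applied excitation. In this paper we determine the cost of this effect for test signals that are prepared in advance and take finitely many values.

**Prior work:** By the fundamental lemma (Willems et al., 2005), an input that is persistently exciting (PE) of order $n+L$ reveals all length-$L$ trajectories of a controllable system with $n$ states. Shakouri et al. (2025) proved the converse, and Markovsky et al. (2023) traced the need for the extra order to special initial conditions. Prior knowledge can lower the requirement (Yu et al., 2021; Shakouri et al., 2026), and so can choosing the input online (van Waarde, 2021). Peregudin and Dinh (2026) give the shortest inputs for robust stabilization of all controllable plants. These results concern real-valued inputs and centralized data.

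The work closest to ours is on networks. Allibhoy and Cortés (2020) obtain local representations under either a global PE condition on the inputs or a local PE condition that includes neighboring states. They point out that the latter can only be checked after the experiment. Amo Alonso et al. (2021, Theorem 2), building on System Level Synthesis (SLS) (Anderson et al., 2019; Xue and Matni, 2021), state a size-independent condition on the local inputs alone. Remark 1 below shows that this condition is not sufficient. We know of no earlier lower bound, growing with the network size, for randomized noise-free experiments on bounded-degree localizable networks.

**Contributions:** We study controllable, localizable, noise-free networks with bounded degree and subsystem size and an arbitrary initial state. For a fixed locality radius, horizon and failure probability, we show that the shortest open-loop experiment over a fixed finite alphabet $\mathcal Q$ has worst-case length

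$$\Big(\frac2r+o(1)\Big)\frac{\log N}{\log\log N}.$$

Here $r$ is the dimension over the rationals of the span of the differences of the levels. The constant does not depend on the graph, the subsystem size, the locality radius or the horizon. Theorem 3 also gives the dependence on the failure probability and on the number of equally spaced levels.

The optimal experiment is a short deterministic preamble followed by random inputs. Without the preamble, i.i.d. inputs need $\Omega(\log N)$ steps. Finally, we show that local feedback restores a size-independent length, while starting from rest does not when $0\notin\mathcal Q$.

**Paper structure:** §2 formulates the problem and §3 recalls the localized parametrization. §4 proves the lower bound and §5 gives the matching experiment. §6 treats i.i.d. inputs, resets and feedback, and §7 concludes.

**Notation:** We write $[x]_i$ for the components of $x$ at subsystem $i$, and $[x]_{\mathcal S}$ for those at a set $\mathcal S$ of subsystems. A *channel* is one scalar input. The matrix $I^i$ is the $i$th block column of the identity. The Hankel matrix $H_L(\mathbf x)$ has the consecutive length-$L$ windows of $x(0),\dots,x(T-1)$ as its columns, and $H_1(\mathbf x)$ denotes its first block row. Logarithms are natural.

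## 2 Problem Formulation

Fix integers $\Delta\ge2$, $k\ge1$, $d\ge0$ and $L\ge2$. All implicit constants may depend on them. Let $\mathcal G$ be a connected undirected graph with $N$ vertices and degrees at most $\Delta$. The ball $\mathbf{in}_i(R)=\{j:\mathbf{dist}(i,j)\le R\}$ has at most $b(R):=\Delta^{R+1}$ elements. A *network on $\mathcal G$* is a system

$$x(t+1)=Ax(t)+Bu(t) \tag{1}$$

in which each subsystem has between $1$ and $k$ states and at most $k$ inputs, $B$ is block diagonal, and $[A]_{ij}=0$ whenever $\mathbf{dist}(i,j)>1$. The edges of $\mathcal G$ are the permitted couplings, and any of them may vanish.

**Definition 1.** A network is *$d$-localizable* if, for every $i$, each initial state supported at $i$ starts an infinite trajectory whose states are supported in $\mathbf{in}_i(d)$ and whose inputs are supported in $\mathbf{in}_i(d+1)$. It is *admissible* if it is also controllable.

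This is the usual SLS notion of localizability, imposed over every horizon. The trajectory need not decay. Any network with $B=I$ is admissible, since $u(0)=-Ax(0)$ removes the state in one step.

A system response $\mathbf\Phi=(\Phi_x[t],\Phi_u[t])_{t=0}^{L-1}$ is *achievable* if

$$\Phi_x[0]=I,\qquad \Phi_x[t+1]=A\Phi_x[t]+B\Phi_u[t]\quad(0\le t\le L-2). \tag{2}$$

It is *$d$-localized* if each block column $\mathbf\Phi^i$ has its state part supported in $\mathbf{in}_i(d)$ and its input part supported in $\mathbf{in}_i(d+1)$. D³LMPC optimizes over these responses.

**Definition 2.** Let $\mathcal Q\subset\mathbb R$ be finite, with $|\mathcal Q|\ge2$. An *open-loop experiment* of length $T$ is a probability distribution on sequences $\tilde u(0),\dots,\tilde u(T-1)$ with entries in $\mathcal Q$. A *synthesis rule* is a measurable, possibly randomized, map from these inputs and the resulting states $\tilde x(0),\dots,\tilde x(T)$ to a candidate response. Both may depend on $\mathcal G$ and on the subsystem dimensions.

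The inputs may be arbitrarily correlated across time and space, and the rule sees the data of the whole network. The alphabet restricts only the test signal, and not the controller synthesized afterwards.

For $0<\delta\le1/2$, let $T^\star(\mathcal G,\mathcal Q,\delta)$ be the least $T$ for which some experiment and rule return an achievable $d$-localized response with probability at least $1-\delta$, for every admissible network on $\mathcal G$ and every initial state. The network and its initial state are fixed before the input is drawn. Our goal is to determine $T^\star$.

## 3 Localized Data-driven System Level Synthesis

In this section we isolate a property of the data under which D³LMPC is exact. For $t\ge L-1$, the *window* $w_i(t)$ lists the states and inputs in $\mathbf{in}_i(d+2)$ at times $t-L+1,\dots,t$. Let $\mathcal B_i$ be the space of all windows that trajectories of (1) can produce. The local Hankel matrix $H^i$ has the recorded windows $w_i(L-1),\dots,w_i(T-1)$ as its columns.

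**Definition 3.** The data are *complete* if $\operatorname{im}H^i=\mathcal B_i$ for every $i$.

The next lemma is the parametrization of Amo Alonso et al. (2021), with completeness as its hypothesis.

**Lemma 1.** *Suppose the data are complete. Then $\mathbf\Phi$ is achievable and $d$-localized if and only if each $\mathbf\Phi^i$ vanishes outside $\mathbf{in}_i(d+2)$ and equals $H^i\mathbf G^i$ on $\mathbf{in}_i(d+2)$, where*

$$
\begin{aligned}
H_1([\tilde{\mathbf x}]_{\mathbf{in}_i(d+2)})\mathbf G^i&=[I^i]_{\mathbf{in}_i(d+2)},\\
H_L([\tilde{\mathbf x}]_j)\mathbf G^i&=0\quad\text{if }\mathbf{dist}(i,j)\in\{d+1,d+2\},\\
H_L([\tilde{\mathbf u}]_j)\mathbf G^i&=0\quad\text{if }\mathbf{dist}(i,j)=d+2.
\end{aligned}\tag{3}
$$

*Proof.* ($\Rightarrow$) Each column of $\mathbf\Phi^i$ is a trajectory, so its window lies in $\mathcal B_i=\operatorname{im}H^i$. The constraints (3) restate its initial value and its support.

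($\Leftarrow$) The equation of a subsystem within distance $d+1$ of $i$ involves only variables in $\mathbf{in}_i(d+2)$. It therefore holds for every linear combination of recorded windows. For any other subsystem, every term of its equation is zero. The initial value and the support follow from (3). ∎

**Remark 1.** PE of the local inputs cannot replace completeness. Take a chain of scalar subsystems with $B=I$ and nonzero couplings between neighbors. For any prescribed order, there is a length $T$, independent of $N$, at which a generic input is PE of that order on every $\mathbf{in}_i(d+2)$. Let $N\ge T$.

The value $[\tilde x(t)]_1$ depends on $[x(0)]_{t+1}$ with a nonzero coefficient, and it does not depend on $[x(0)]_j$ for $j>t+1$. We can thus choose the initial coordinates in turn so that $[\tilde x(t)]_1=0$ for all $t<T$. The first constraint in (3) is then infeasible for $i=1$, although localized responses exist. Hence Theorem 2 of Amo Alonso et al. (2021) fails as stated in the December 2021 version. Its proof uses excitation of the boundary states as well as of the inputs.

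## 4 A Lower Bound for Open-loop Experiments

The initial state in Remark 1 depends on the input, so the remark says nothing about randomized experiments. We now show that a large network can guess the input in many places at once. It only needs to guess $T-1$ signed sums in each place.

**Lemma 2.** *If $1\le T\le\operatorname{diam}(\mathcal G)/2+1$, then $\mathcal G$ contains at least $N\Delta^{-2T}$ disjoint paths with $T$ vertices each.*

*Proof.* Choose a maximal set of vertices at pairwise distances greater than $2T-2$. Their balls of radius $2T-2$ cover $\mathcal G$, so there are at least $N/b(2T-2)$ of them. Every vertex is at distance at least $\operatorname{diam}(\mathcal G)/2$ from some vertex. Each chosen vertex therefore starts a path with $T$ vertices, and these paths lie in disjoint balls of radius $T-1$. ∎

We describe the alphabet by positive integers $r,q$ and by $a\in\mathbb R$, $\omega\in\mathbb R^r$ such that

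$$\mathcal Q\subset\{a+\omega^\top m:\ m\in\mathbb Z^r,\ \|m\|_\infty\le q\}. \tag{4}$$

**Theorem 1.** *Assume (4), and let $1\le T\le\operatorname{diam}(\mathcal G)/2+1$. For every open-loop experiment of length $T$ and every synthesis rule, there are an admissible network and an initial state for which the returned response is not achievable with probability at least*

$$1-\exp\!\Big(-N\,\Delta^{-2T}\,(9q\sqrt T)^{-rT}\Big). \tag{5}$$

*The network has scalar subsystems and $B=I$. The entries of $A$ lie in $[-1,1]$ and its spectral radius is at most $1/2$.*

*Proof.* We use the averaging argument of Yao (1977). We draw $(A,x(0))$ independently of the input and bound the average failure probability from below. Off the paths of Lemma 2, all entries of $A$ and $x(0)$ are zero. On each path we make the following construction independently.

Label the vertices $0,\dots,T-1$. Draw independent uniform signs $\varepsilon_0,\dots,\varepsilon_{T-1}$, and draw $\lambda$ uniformly from $[-1/2,1/2]$. In the coordinates $z_j=\varepsilon_j[x]_j$, with the convention $z_T=0$, set

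$$
\begin{aligned}
z_0(t+1)&=\lambda z_0(t)+z_1(t)+\varepsilon_0[u(t)]_0,\\
z_j(t+1)&=z_{j+1}(t)+\varepsilon_j[u(t)]_j\qquad(1\le j<T).
\end{aligned}\tag{6}
$$

In the original coordinates $B=I$, and $A$ has the stated properties.

Put $\sigma=q\sqrt T$. Draw guesses $g_1,\dots,g_{T-1}\in\mathbb Z^r$ with independent coordinates. Each coordinate takes the integer value $m\in[-qT,qT]$ with probability $e^{-|m|/\sigma}/Z$, where the normalizing constant satisfies $Z\le1+2\sigma\le3\sigma$. Set

$$z_0(0)=0,\qquad z_t(0)=-a\sum_{j<t}\varepsilon_j-\omega^\top g_t\quad(1\le t<T).$$

Now condition on the input. Write $[\tilde u(t)]_j=a+\omega^\top m_j(t)$ as in (4), and define

$$Y_t=\sum_{j<t}\varepsilon_j\,m_j(t-1-j)\in\mathbb Z^r\qquad(1\le t<T).$$

For $\lambda=0$, solving (6) gives $z_0(t)=\omega^\top(Y_t-g_t)$ for $1\le t<T$. Call the path *silent* if $g_t=Y_t$ for all these $t$. On a silent path $z_0(0)=\dots=z_0(T-1)=0$, so the same trajectory solves (6) up to time $T$ for every $\lambda$.

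Each coordinate of $Y_t$ lies in $[-qT,qT]$ and has second moment at most $\sigma^2$ over the signs. Hence $\mathbb E\sum_t\|Y_t\|_1\le r(T-1)\sigma$. By Jensen's inequality,

$$\Pr(\text{silent}\mid\tilde{\mathbf u})=Z^{-r(T-1)}\,\mathbb E\,e^{-\sum_t\|Y_t\|_1/\sigma}\ge(3e\sigma)^{-r(T-1)}\ge(9\sigma)^{-rT}.$$

Given the input, the paths are independent. Some path is therefore silent with probability at least (5).

This event does not involve the parameters $\lambda$. When it occurs, condition on all randomness except the $\lambda$ of the first silent path. The data and the returned response are then fixed. By (2), achievability requires $A=\Phi_x[1]-\Phi_u[0]$, which holds for at most one $\lambda$. The rule thus fails with conditional probability one. Some realization of $(A,x(0))$ has failure probability at least the average. ∎

**Remark 2.** The failure is not a small modeling error, since the data say nothing about $\lambda$. If $A+K$ is stable, then $|\operatorname{tr}(A+K)|<N$. Drawing $\lambda$ from a sufficiently long interval therefore gives the bound (5), up to an arbitrarily small loss, for the task of returning any stabilizing gain $K$.

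## 5 An Asymptotically Optimal Experiment

The network in Theorem 1 stores its guesses in $T$ subsystems, whose inputs add up to a sum spread over about $(q\sqrt T)^r$ values. In this section we show that no admissible network can do much better. A deterministic preamble exposes every false linear relation that relies on little memory. By localizability, any remaining relation is affected by many channels, and random inputs then break it quickly.

### 5.1 Localizability and local linear relations

We use the following constants, none of which depends on $N$:

$$\nu=(\Delta+1)k\,b(d),\quad \ell=L+\nu,\quad R=d+2L+\nu,\quad \chi=k\,b(2R),\quad D=2kL\,b(R).$$

The first lemma bounds the controllability index.

**Lemma 3.** *In an admissible network, a row vector $f$ with $fA^sB=0$ for all $0\le s<\nu$ is zero.*

*Proof.* Let $V_i$ be the space of initial states of infinite trajectories with states supported in $\mathbf{in}_i(d)$ and inputs supported in $\mathbf{in}_i(d+1)$. It contains $\operatorname{im}I^i$ and has dimension at most $m:=k\,b(d)$. Shifting a trajectory by one step shows that each $v\in V_i$ has an input $u$ with $Av+Bu\in V_i$. Choosing such inputs on a basis gives a linear map $K_i$ on $V_i$ for which $F_i=A+BK_i$ maps $V_i$ into itself.

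Define formal power series $X(z),U(z)$ by their block columns $X^i=\sum_{t\ge0}z^tF_i^tI^i$ and $U^i=K_iX^i$. They satisfy

$$(I-zA)X-zBU=I. \tag{7}$$

Let $\rho_i(z)=\det(I-zF_i)$, computed on $V_i$. It has degree at most $m$ and $\rho_i(0)=1$. By Cramer's rule, $\rho_iX^i$ is polynomial of degree at most $m-1$.

Put $\phi=f(I-zA)^{-1}$, so that $\phi B\equiv0\pmod{z^\nu}$. Multiplying (7) on the left by $\phi$ gives $fX\equiv\phi\pmod{z^{\nu+1}}$. Consequently,

$$fX(I-zA)-f\equiv0\pmod{z^{\nu+1}},\qquad fXB\equiv0\pmod{z^\nu}.$$

Block $j$ of the first expression, multiplied by $\prod_{i\in\mathbf{in}_j(1)}\rho_i$, is polynomial of degree at most $(\Delta+1)m=\nu$. Block $j$ of the second, multiplied by $\rho_j$, is polynomial of degree less than $\nu$. Both expressions therefore vanish identically. Thus $fX=\phi$ and $\phi B=0$, and controllability gives $f=0$. ∎

A *test* at $i$ is a linear functional $c$ on windows that is not identically zero on $\mathcal B_i$. The data are incomplete exactly when, for some $i$, a test vanishes on all recorded windows. Along any trajectory, the output $y(t)=c(w_i(t))$ of a test has the form

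$$y(t)=fx(t-L+1)+\sum_{s=0}^{L-1}h_su(t-s), \tag{8}$$

with $(f,h_0,\dots,h_{L-1})\ne0$. For $s\ge L$ set $h_s=fA^{s-L}B$, so that $h_s$ is the response of $y$ to an input applied $s$ steps earlier. We use two facts.

- **(F1)** By Lemma 3, $h_s\ne0$ for some $s<\ell$.
- **(F2)** Signals travel at most one hop per step. Hence $h_s$ is supported in $\mathbf{in}_i(d+2+s)$, and $fA^s$ is supported in $\mathbf{in}_i(d+1+L+s)$.

### 5.2 The experiment

Greedily color the channels with colors $1,\dots,\chi$ so that distinct channels within distance $2R$ have different colors. No color is then repeated in any $\mathbf{in}_i(R)$. Fix two distinct levels $a_0,a_1\in\mathcal Q$.

> **Algorithm 1** (excitation of a channel of color $\gamma$)
>
> **Input:** an integer $M\ge1$, a distribution $\mu$ on $\mathcal Q$, and a length $T\ge T_0$, where $W=L+\nu(M+1)$ and $T_0=(\chi+1)W$.
>
> 1. *Preamble.* For $0\le t<T_0$, apply $a_1$ at time $\gamma W-1$ and $a_0$ at all other times.
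> 2. *Random phase.* For $T_0\le t<T$, apply draws from $\mu$, independent across times and channels.

Spaced pulses are a known way to obtain PE inputs (Alsalti et al., 2023). Here the spacing may be far smaller than the order of the network, so the pulses alone need not give complete data. Their purpose is the following.

**Lemma 4.** *In an admissible network, suppose a test vanishes on $w_i(t)$ for $L-1\le t<T_0$. Then at least $M$ channels $j$ have $(h_s)_j\ne0$ for some $s<W$.*

*Proof.* Suppose there are fewer than $M$ such channels. By Lemma 3, the map $\psi\mapsto(\psi B,\dots,\psi A^{\nu-1}B)$ is injective. It sends $fA^m$ to $(h_{L+m},\dots,h_{L+m+\nu-1})$. For $0\le m\le\nu M$ all these indices are below $W$, so the $\nu M+1$ images lie in a space of dimension at most $\nu M$. Hence $f\pi(A)=0$ for a monic polynomial $\pi$ of degree at most $\nu M$.

Fix a color $\gamma$ and put $t_1=(\gamma-1)W$. Let $x^\circ,y^\circ$ be the state and output that would result if every input were held at $a_0$ from time $t_1$ on. By (8),

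$$y^\circ(t+1)-y^\circ(t)=fA^{t-L+1-t_1}\big(x^\circ(t_1+1)-x^\circ(t_1)\big)\qquad(t\ge t_1+L-1).$$

From time $t_1+L-1$ on, $y^\circ$ thus obeys the recurrence with characteristic polynomial $(z-1)\pi(z)$, whose order is at most $\nu M+1$. Moreover, $y^\circ(t)=y(t)=0$ for $t_1+L-1\le t\le\gamma W-2$. These are $W-L\ge\nu M+1$ consecutive zeros, so $y^\circ$ remains zero forever.

Let $\mathbf 1_\gamma$ be the indicator vector of the channels of color $\gamma$. Pulses are $W\ge\ell$ steps apart, so for $0\le s<\ell$,

$$0=y(\gamma W-1+s)-y^\circ(\gamma W-1+s)=(a_1-a_0)\,h_s\mathbf 1_\gamma .$$

This holds for every $\gamma$. By (F2), $h_s$ is supported in $\mathbf{in}_i(R)$, where no color is repeated. Hence $h_s=0$ for all $s<\ell$, contradicting (F1). ∎

### 5.3 Theoretical guarantees

Let $\xi_1,\xi_2,\dots$ be independent with law $\mu$, and define

$$\kappa(M)=\sup\Big\{\Pr\Big(\sum_{j=1}^M\alpha_j\xi_j=y\Big):\ \alpha_1,\dots,\alpha_M\in\mathbb R\setminus\{0\},\ y\in\mathbb R\Big\}.$$

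Bounding $\kappa$ is the Littlewood–Offord problem (Erdős, 1945). The estimates we need are classical, and we include a short Fourier proof in the style of Halász (1977).

**Lemma 5.** *(a) If $\mu$ is uniform on $r+1$ levels whose differences from one of them are linearly independent over $\mathbb Q$, then $\kappa(2m)\le C_rm^{-r/2}$. (b) If $\mu$ is uniform on $q\ge2$ equally spaced levels, then $\kappa(2m)\le2/(q\sqrt m)$.*

*Proof.* For a finitely supported real variable $S$, $\Pr(S=y)$ is the mean of $e^{-\mathrm i\theta y}\,\mathbb Ee^{\mathrm i\theta S}$, that is, the limit of its averages over $\theta\in[-\Theta,\Theta]$ as $\Theta\to\infty$. Let $\varphi$ be the characteristic function of $\mu$. The arithmetic–geometric mean inequality gives

$$\prod_{j=1}^{2m}|\varphi(\alpha_j\theta)|\le\frac1{2m}\sum_{j=1}^{2m}|\varphi(\alpha_j\theta)|^{2m}.$$

Each $|\varphi(\alpha_j\theta)|^{2m}$ has mean $\Pr(S_m=S_m')$, where $S_m$ and $S_m'$ are independent copies of $\xi_1+\dots+\xi_m$. Thus $\kappa(2m)\le\max_y\Pr(S_m=y)$.

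In (a), the value of $S_m$ determines how often each level was drawn. The largest multinomial probability is $O_r(m^{-r/2})$ by Stirling's formula. In (b), $\max_y\Pr(S_m=y)<2\sqrt{2/\pi}/(q\sqrt m)$ by inequality (5) of Mattner and Roos (2007). ∎

We now follow the rank of $H^i$ one column at a time, as Komlós (1967) did for random matrices. Our columns are dependent, so we must find fresh randomness in each of them.

**Theorem 2.** *For every admissible network and every initial state, Algorithm 1 produces incomplete data with probability at most*

$$N\,T^D\,\kappa(M)^{\,T-(\chi+1+D)W}. \tag{9}$$

*Proof.* Fix $i$ and write $\kappa=\kappa(M)$. Let $\mathcal S_t\subset\mathcal B_i$ be the span of the windows recorded up to time $t$. It is determined by the inputs up to time $t$. For $T_0-1\le t_1<t_2<T$, we claim that

$$\Pr\big(\mathcal S_{t_1}=\mathcal S_{t_2}\ne\mathcal B_i\ \big|\ \tilde u(0),\dots,\tilde u(t_1)\big)\le\kappa^{\,t_2-t_1-W+1}. \tag{10}$$

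We may assume that $t_2\ge t_1+W$ and $\mathcal S_{t_1}\ne\mathcal B_i$. Under the conditioning, fix a test that vanishes on $\mathcal S_{t_1}$. By Lemma 4 there is a set $\mathcal J$ of $M$ channels such that

$$s_j:=\min\{s:(h_s)_j\ne0\}<W\qquad(j\in\mathcal J).$$

For $t_1+W\le t\le t_2$, consider the group of inputs $\Xi_t=(\tilde u_j(t-s_j))_{j\in\mathcal J}$. These groups are disjoint, and all their members are drawn after time $t_1$. Condition also on every input outside the groups.

By the choice of $s_j$, the output $y(t)$ does not depend on $\Xi_{t'}$ for any $t'>t$. It equals

$$\sum_{j\in\mathcal J}(h_{s_j})_j\,\tilde u_j(t-s_j)+(\text{a function of the earlier groups}).$$

Given the earlier groups, $y(t)=0$ therefore has probability at most $\kappa$. The event in (10) requires $y(t)=0$ at all $t_2-t_1-W+1$ of these times, which proves the claim.

Now suppose $\mathcal S_{T-1}\ne\mathcal B_i$. Since $\dim\mathcal B_i\le D$, the span grows at no more than $D-1$ times in $[T_0,T-1]$. There are at most $T^D$ choices for this set of times. For each choice, the remaining times form at most $D$ intervals $(t_1,t_2]$, of total length at least $T-T_0-D+1$. The event in (10) occurs on each of these intervals. Conditioning on them in order bounds the probability of the choice by

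$$\kappa^{\,T-T_0-D+1-D(W-1)}\le\kappa^{\,T-T_0-DW}.$$

A union bound over the choices and over $i$ gives (9). ∎

Theorems 1 and 2 match to leading order.

**Theorem 3.** *Let $0<\delta\le1/2$ and $\Lambda=\log(N/\delta)$. Define $\tau$ in either of two cases.*

*(a) If $\mathcal Q$ is a fixed finite alphabet whose differences span a space of dimension $r\ge1$ over $\mathbb Q$, let $\tau=\dfrac{2\Lambda}{r\log\Lambda}$.*

*(b) If $\mathcal Q$ consists of $q\ge2$ equally spaced levels, where $q$ may vary with $N$, let $\tau=\dfrac{\Lambda}{\log(q\sqrt\Lambda)}$.*

*Then, as $N\to\infty$,*

$$T^\star(\mathcal G,\mathcal Q,\delta)\le(1+o(1))\,\tau+O(1),$$

*and Algorithm 1 gives complete data within this length with probability at least $1-\delta$. If $\tau\le\operatorname{diam}(\mathcal G)/2$, then also*

$$T^\star(\mathcal G,\mathcal Q,\delta)\ge(1-o(1))\,\tau.$$

*The error terms are uniform in $\mathcal G$ and $\delta$, and in case (b) also in $q$.*

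*Proof.* In case (a), the differences of the levels generate a free abelian group of rank $r$. A basis of this group gives (4) with a constant $q$. In case (b), (4) holds with $r=1$. Put $\eta=\log(q\sqrt\Lambda)$. In both cases $\eta\to\infty$ and $\tau=(1+o(1))\Lambda/(r\eta)$.

For the upper bound, take $M=2\lceil\Lambda/\eta^2\rceil$ and choose $\mu$ on $\mathcal Q$ as in the corresponding part of Lemma 5. Then

$$\log\frac1{\kappa(M)}\ge r\eta-r\log\eta-O(1)=(1-o(1))\,r\eta,\qquad W=O(1)+o(\tau).$$

Choose

$$T=(\chi+1+D)W+\Big\lceil\frac{\Lambda+2D\log\Lambda}{\log(1/\kappa(M))}\Big\rceil.$$

Since $\log\Lambda\le2\eta$, we have $T\le(1+o(1))\tau+O(1)$. In particular $T\le\Lambda^2$ for large $N$, so (9) is at most $Ne^{-\Lambda}=\delta$. When the data are complete, Lemma 1 shows that (3) is solvable and that any solution gives an achievable $d$-localized response.

For the lower bound we may assume $T^\star\le\tau$. Then Theorem 1 applies, and $T^\star\le\Lambda$ for large $N$. As $-\log(1-\delta)\le2\delta$, the bound (5) gives

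$$\Lambda-\log2\le T^\star\Big(2\log\Delta+r\log\big(9q\sqrt{T^\star}\big)\Big)\le T^\star\big(r\eta+O(1)\big).$$

This is the stated bound. ∎

**Corollary 1.** *Fix $\delta\in(0,1/2]$ and any sequence of connected graphs of degree at most $\Delta$ with $N\to\infty$. In case (a),*

$$T^\star=\Big(\frac2r+o(1)\Big)\frac{\log N}{\log\log N}.$$

*In case (b), $T^\star$ stays bounded if and only if $\log q=\Omega(\log N)$.*

*Proof.* We have $\tau=o(\log N)$ and $\operatorname{diam}(\mathcal G)\ge\log N/\log\Delta-1$. Both bounds of Theorem 3 therefore apply for large $N$. ∎

For a fixed alphabet, the leading constant depends on the arithmetic of the levels and not on their number. The levels $\{0,1,2\}$ give the same constant as $\{0,1\}$, while $\{0,1,\sqrt2\}$ halves it.

## 6 Other Classes of Experiments

We compare Algorithm 1 with three natural alternatives, keeping $\mathcal Q$ and $\delta$ fixed.

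### 6.1 Independent inputs

**Proposition 1.** *An experiment whose entries are i.i.d. on $\mathcal Q$ needs $T\ge\log N/\log|\mathcal Q|-O(1)$ to succeed with probability $1-\delta$ on every admissible network, even if $x(0)=0$.*

*Proof.* For large $N$, Lemma 2 gives at least $N\Delta^{-4}$ disjoint edges. On each edge $\{i,j\}$ take scalar subsystems with

$$[x(t+1)]_i=\lambda\big([x(t)]_j-[x(t)]_i\big)+[u(t)]_i,\qquad [x(t+1)]_j=[u(t)]_j,$$

and an independent $\lambda$ uniform on $[-1/2,1/2]$. All other entries of $A$ are zero and $B=I$. The two input sequences coincide with probability at least $|\mathcal Q|^{-T}$, and the data then do not depend on $\lambda$. As in Theorem 1, the failure probability is at least $1-\exp(-N\Delta^{-4}|\mathcal Q|^{-T})$ for some network. ∎

The preamble thus takes a vanishing fraction of the optimal experiment but saves a factor of order at least $\log\log N$.

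### 6.2 Experiments that start from rest

Theorem 1 stores its guesses in the initial state. If the plant can be reset, the guesses can be stored in its parameters instead. We prove this for alphabets that exclude zero, such as $\{-1,1\}$.

**Proposition 2.** *Suppose $0\notin\mathcal Q$. Even if $x(0)=0$, every open-loop experiment that succeeds with probability $1-\delta$ on every admissible network has*

$$T\ge(1-o(1))\sqrt{\log N/\log|\mathcal Q|}.$$

*Proof.* We may assume $2\le T\le\operatorname{diam}(\mathcal G)/2+1$. On each path of Lemma 2, draw a uniform guess $v_j(t)\in\mathcal Q$ of all $T^2$ inputs, and extend it by zero for $t\ge T$. Put $\beta=v_1(0)/v_0(0)$ and define signals by

$$\zeta_0(0)=0,\qquad\zeta_0(t+1)=v_0(t),\qquad\zeta_1=\beta\zeta_0,$$

$$\zeta_{j+1}(t)=\zeta_j(t+1)-\alpha_j\zeta_j(t)-v_j(t)\qquad(1\le j\le T-2).$$

We choose the numbers $\alpha_j$ so that $\zeta_j(0)=0$ and $\zeta_j(1)=v_j(0)$ for every $j$. Both equalities hold for $j\le1$. If they hold for $j$, then $\zeta_{j+1}(0)=0$. Since $\zeta_j(1)\ne0$, a unique $\alpha_j$ gives $\zeta_{j+1}(1)=v_{j+1}(0)$.

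With $\lambda$ uniform on $[-1/2,1/2]$, place the following scalar subsystems on the path:

$$
\begin{aligned}
[x(t+1)]_0&=\lambda\big([x(t)]_1-\beta[x(t)]_0\big)+[u(t)]_0,\\
[x(t+1)]_j&=\alpha_j[x(t)]_j+[x(t)]_{j+1}+[u(t)]_j\qquad(1\le j\le T-2),\\
[x(t+1)]_{T-1}&=[u(t)]_{T-1}.
\end{aligned}
$$

Given the input, the guess is correct with probability $|\mathcal Q|^{-T^2}$. In that case, downward induction on $j\ge1$ gives $[\tilde x(t)]_j=\zeta_j(t)$ for $t\le T-j$. Induction on $t$ then gives $[\tilde x(t)]_0=\zeta_0(t)$ for $t\le T$, whatever the value of $\lambda$. As in Theorem 1, some network has failure probability at least $1-\exp(-N\Delta^{-2T}|\mathcal Q|^{-T^2})$, and the bound follows. ∎

### 6.3 Feedback experiments

The lower bounds do require the input to be chosen in advance. To show this, we adapt the rank-increasing rule of van Waarde (2021) to neighborhoods.

Color the subsystems with $\chi$ colors so that those of the same color have disjoint balls $\mathbf{in}_i(R)$. At each time $t\ge L-1$, the subsystems whose color is congruent to $t$ modulo $\chi$ take a turn. Let $\bar w_i(t)$ be the length-$L$ window on $\mathbf{in}_i(R)$ that ends at $t$. It has dimension at most $D$. On its turn, subsystem $i$ sets the current inputs in $\mathbf{in}_i(R)$ to values in $\{a_0,a_1\}$. If possible, it chooses them so that $\bar w_i(t)$ lies outside the span of its windows from earlier turns. All other inputs equal $a_0$.

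**Proposition 3.** *For every admissible network and initial state, this rule gives complete data at length $T=L-1+\chi(D+1)+\ell$, which is independent of $N$.*

*Proof.* Suppose a test at $i$ vanishes on all recorded windows. By (F1), the least $s_0$ with $h_{s_0}\ne0$ is below $\ell$. Then

$$y(t+s_0)=fA^{s_0}x(t-L+1)+\sum_{s=0}^{L-1}h_{s_0+s}\,u(t-s).$$

By (F2), the right side is a fixed linear functional $\bar c$ of $\bar w_i(t)$. It vanishes on the windows of the first $D+1$ turns of $i$, because $t+s_0<T$ at those turns.

At each of these turns the earlier windows lie in $\ker\bar c$. Since $h_{s_0}\ne0$, some available input would give a window outside $\ker\bar c$. The span can therefore be enlarged, and so the rule enlarges it. This produces $D+1$ independent vectors in a space of dimension at most $D$, a contradiction. ∎

## 7 Conclusion

We determined, to leading order, the shortest quantized open-loop experiment that supports localized synthesis for all controllable and localizable networks with bounded degree and subsystem size. For binary inputs and an arbitrary initial state, its length is $(2+o(1))\log N/\log\log N$. The local Hankel matrices of D³LMPC attain this length, so neither system identification nor access to global data can improve its leading term. A size-independent length becomes possible with local feedback, or with logarithmically many bits of input resolution.

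Our upper bounds concern exact ranks of noise-free data. They give no bound on conditioning, and their lower-order terms are large. For binary $\pm1$ experiments that start from rest, we have only placed the optimal length between the orders $\sqrt{\log N}$ and $\log N/\log\log N$, and its true order remains open.
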